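# A SHORT PROOF OF THE MIN-MAX PRINCIPLE FOR NON-SMOOTH FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of Fang's min-max principle for continuous functionals on a complete metric space. The proof includes the location of almost critical points near prescribed min-maxing sets and near dual sets that stay away from the boundary. Ekeland's principle is applied to the functional itself on a minimal closed set, and one deformation supported in one ball ends the argument. No deformations are glued, and no metric space of paths or deformations is used. The quantitative form of the principle is recovered with smaller constants.

**1. Min-max methods through minimal dual sets.** The mountain pass theorem of Ambrosetti and Rabinowitz [1] finds a critical point at a min-max level. Ghoussoub and Preiss [12] and Ghoussoub [11] showed that such a point can also be located on a *dual set*, that is, on a suitable closed set which every competitor has to meet. Fang [10, Theorem 1.5] carried this principle over to continuous functionals on complete metric spaces, where it is the basis of his classification of critical points. Our purpose is to prove Fang's principle in full by a simpler method. The classification results of [10] are not treated here.

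The proofs known to us all lower the functional at many points at once. Fang applies Ekeland's principle to a penalized maximum on a space of deformations. He then composes finitely many local deformations, weighted by a partition of unity, in order to lower a whole compact set of maximum points, and concludes by a limiting argument. Ekeland's principle is also the tool in the metric mountain pass theorems of Degiovanni and Marzocchi [8] and Katriel [13]. In the smooth proof of Bonanno and Livrea [3] it is combined with the pseudo-gradient lemma. The other route, followed by Corvellec [5], [6], rests on the deformation theorem of Corvellec, Degiovanni and Marzocchi [7], whose proof glues a locally finite family of local deformations and iterates the result.

We shrink the dual set instead. Zorn's lemma gives a minimal one among those that are stable under going uphill in a suitable order. By minimality, some competitor meets it only in an arbitrarily small ball around an Ekeland point of the functional. Thus only one point has to be lowered, and the definition of the weak slope does exactly that.

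The ingredients are classical. The order is that of Bishop and Phelps [2] and Brøndsted [4], and the use of compactness with Zorn's lemma is the usual way of producing irreducible sets in topology. The cut-off in Lemma 1.7 is the standard one, also used for each ball in [10, Lemma 1.9]. Slope estimates in terms of a gap between levels and a distance, of the kind in Theorem 1.8, appear in Schechter [14] and Corvellec [6]. Our contribution is the argument with a minimal set, which we have not found in the literature.

In Section 1, we state and prove the principle. In Section 2, we deduce Fang's quantitative theorem and the general mountain pass principle.

Throughout, $(X,d)$ is a complete metric space and $\varphi:X\to\mathbb R$ is continuous. We write $N_r(x)$ for the open ball of center $x$ and radius $r$, and we set $\operatorname{dist}(F,\emptyset)=+\infty$. The next three definitions are those of [10].

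DEFINITION 1.1. Let $B\subseteq X$ be closed, possibly empty. A *deformation fixing $B$* is a map $\eta\in C([0,1]\times X;X)$ such that $\eta(t,z)=z$ whenever $t=0$ or $z\in B$. A family $\mathcal F$ of compact sets containing $B$ is *homotopy-stable with boundary $B$* if $\eta(\{1\}\times A)\in\mathcal F$ for every $A\in\mathcal F$ and every such $\eta$.

DEFINITION 1.2. A closed set is *dual* to $\mathcal F$ if it misses $B$ and meets every member of $\mathcal F$. A *dual family* $\mathcal F^*$ is a family of such sets.

DEFINITION 1.3 ([8]). The *weak slope* $|d\varphi|(x)$ is the supremum of the numbers $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $\mathcal H:N_\delta(x)\times[0,\delta]\to X$ satisfying, for all $(z,t)$,

$$d(\mathcal H(z,t),z)\le t,\qquad \varphi(\mathcal H(z,t))\le\varphi(z)-\sigma t. \tag{1.1}$$

We need only the simplest form of Ekeland's principle [9]. Its standard proof is included to keep the paper self-contained.

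PROPOSITION 1.4. *Let $M\subseteq X$ be nonempty and closed, let $\varphi$ be bounded below on $M$, and let $\tau>0$. Then there is $x\in M$ such that $\varphi(x)\le\varphi(y)+\tau d(x,y)$ for all $y\in M$.*

PROOF. For $y\in M$, the set $S(y)=\{z\in M\,;\ \varphi(z)+\tau d(z,y)\le\varphi(y)\}$ is closed and contains $y$, and $S(z)\subseteq S(y)$ for $z\in S(y)$. Starting from any $y_0\in M$, pick $y_{k+1}\in S(y_k)$ with $\varphi(y_{k+1})\le\inf\varphi(S(y_k))+2^{-k}$. Then $\tau d(z,y_{k+1})\le2^{-k}$ for all $z\in S(y_{k+1})$. By completeness, the nested sets $S(y_k)$ intersect in a single point $x$. Hence $S(x)=\{x\}$, which gives the assertion. ∎

Here is the main theorem, as stated in [10, Theorem 1.5].

THEOREM 1.5. *Let $\mathcal F$ be a homotopy-stable family with boundary $B$, and let $\mathcal F^*$ be a dual family such that*

$$\sup_{F\in\mathcal F^*}\inf\varphi(F)=\inf_{A\in\mathcal F}\max\varphi(A)=c\in\mathbb R.$$

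*Let $A_n\in\mathcal F$ and $F_n\in\mathcal F^*$ satisfy*

$$\lim_n\max\varphi(A_n)=c=\lim_n\inf\varphi(F_n),\qquad \liminf_n\operatorname{dist}(F_n,B)>0.$$

*Then some sequence $(x_n)_n$ in $X$ has the following properties:*

(i) $\varphi(x_n)\to c$;

(ii) $|d\varphi|(x_n)\to0$;

(iii) $\operatorname{dist}(x_n,F_n)\to0$;

(iv) $\operatorname{dist}(x_n,A_n)\to0$.

COROLLARY 1.6. *Suppose in addition that every sequence satisfying* (i)–(iv) *has a convergent subsequence. Then there is $x\in X$ with $\varphi(x)=c$, $|d\varphi|(x)=0$ and*

$$\liminf_n\operatorname{dist}(x,F_n)=\liminf_n\operatorname{dist}(x,A_n)=0.$$

PROOF. Take a cluster point of $(x_n)_n$. The weak slope is lower semicontinuous, because a map $\mathcal H$ that serves at a point in Definition 1.3 also serves, after restriction, at all nearby points. ∎

For a fixed $\sigma>0$, write

$$y\preceq z\quad\text{if}\quad\varphi(y)+\sigma d(y,z)\le\varphi(z).$$

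It follows at once that

$$y\preceq z\ \Longrightarrow\ (\varphi+g)(y)\le(\varphi+g)(z)\quad\text{for every $\sigma$-Lipschitz } g:X\to\mathbb R. \tag{1.2}$$

The only deformation we shall use is the one in Definition 1.3, cut off outside a ball.

LEMMA 1.7. *Let $B$ be closed, $x\notin B$ and $|d\varphi|(x)>\sigma>0$. Then there is a deformation $\eta$ fixing $B$ such that $f=\eta(1,\cdot)$ satisfies $f(x)\ne x$ and $f(z)\preceq z$ for all $z\in X$.*

PROOF. Take $\delta$ and $\mathcal H$ satisfying (1.1), with $\delta$ so small that $N_\delta(x)\cap B=\emptyset$. Put

$$\eta(t,z)=\begin{cases}\mathcal H\big(z,\,t(\delta/2-d(z,x))\big)&\text{if } d(z,x)\le\delta/2,\\ z&\text{if } d(z,x)\ge\delta/2.\end{cases}$$

Since $\mathcal H(z,0)=z$, this is a continuous map and a deformation fixing $B$. By (1.1), $f(z)\preceq z$ for all $z$, and $\varphi(f(x))\le\varphi(x)-\sigma\delta/2$. ∎

Theorem 1.5 will follow from a statement about one competitor and one dual set.

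THEOREM 1.8. *Let $\mathcal F$ be a homotopy-stable family with boundary $B$, let $A\in\mathcal F$, and let $F$ be dual to $\mathcal F$. Suppose that $a,b\in\mathbb R$ and $\sigma>0$ satisfy*

$$\varphi\ge a\ \text{ on } F,\qquad\varphi\le b\ \text{ on } A,\qquad b-a<\sigma\operatorname{dist}(F,B).$$

*Then there is $x\in X$ such that $|d\varphi|(x)\le\sigma$ and*

$$a+\sigma\operatorname{dist}(x,F)\ \le\ \varphi(x)\ \le\ b-\sigma\operatorname{dist}(x,A). \tag{1.3}$$

PROOF. Put

$$D=\{z\in X\,;\ \varphi(z)+\sigma\operatorname{dist}(z,A)\le b\},\qquad\mathcal F_D=\{K\in\mathcal F\,;\ K\subseteq D\}.$$

The set $D$ is closed, and $A\in\mathcal F_D$. Call a closed set $M\subseteq D$ a *barrier* if

(a) $M$ meets every member of $\mathcal F_D$;

(b) whenever $y\in M$, $z\in D$ and $y\preceq z$, we have $z\in M$.

The closed set

$$M_0=\{z\in D\,;\ \varphi(z)-\sigma\operatorname{dist}(z,F)\ge a\}$$

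is a barrier: it satisfies (a) because it contains $F\cap D$, and (b) by (1.2). The intersection of a chain of barriers is a barrier, property (a) being preserved because the members of $\mathcal F_D$ are compact. By Zorn's lemma, there is a minimal barrier $M\subseteq M_0$.

The set $M$ is nonempty since it meets $A$, and $\varphi\ge a$ on $M$. Proposition 1.4 gives $x\in M$ with

$$\varphi(x)\le\varphi(y)+\frac\sigma2\,d(x,y)\quad\text{for all } y\in M. \tag{1.4}$$

As $x\in M_0$, it satisfies (1.3). In particular $\sigma\operatorname{dist}(x,F)\le b-a<\sigma\operatorname{dist}(F,B)$, so $x\notin B$. It remains to bound the slope at $x$.

CLAIM. For every $r>0$ there is $K\in\mathcal F_D$ with $K\cap M\subseteq N_r(x)$.

Indeed, the closed set

$$M'=\{y\in M\,;\ \varphi(y)+\sigma d(x,y)\ge\varphi(x)+\sigma r/2\}$$

satisfies (b) by (1.2), and it does not contain $x$. By the minimality of $M$ it fails (a), so it misses some $K\in\mathcal F_D$. By (1.4), $M'$ contains $M\setminus N_r(x)$. This proves the claim.

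Suppose now that $|d\varphi|(x)>\sigma$, and let $f$ be given by Lemma 1.7. Since $f(x)\preceq x$ and $f(x)\ne x$, inequality (1.4) fails for $y=f(x)$. Hence $f(x)\notin M$. As $f$ is continuous and $M$ is closed, there is $r>0$ such that $f(N_r(x))\cap M=\emptyset$. Let $K$ be given by the claim for this $r$.

We have $f(K)\in\mathcal F$ by homotopy stability, and $f(K)\subseteq D$ by (1.2). So by (a) there is $z\in K$ with $f(z)\in M$. Since $f(z)\preceq z$, property (b) gives $z\in M$. Thus $z\in K\cap M\subseteq N_r(x)$, and therefore $f(z)\notin M$. This contradiction completes the proof. ∎

PROOF OF THEOREM 1.5. Put $a_n=\inf\varphi(F_n)$ and $b_n=\max\varphi(A_n)$. Both tend to $c$, and $a_n\le b_n$ because $A_n$ meets $F_n$. For large $n$, set $\sigma_n=\sqrt{b_n-a_n}+1/n$. Then $\sigma_n\to0$, so for all large $n$

$$b_n-a_n<\sigma_n^2<\sigma_n\operatorname{dist}(F_n,B).$$

For these $n$, Theorem 1.8 gives $x_n$ with

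$$a_n\le\varphi(x_n)\le b_n,\qquad|d\varphi|(x_n)\le\sigma_n,$$

$$\operatorname{dist}(x_n,F_n)+\operatorname{dist}(x_n,A_n)\le\frac{b_n-a_n}{\sigma_n}\le\sigma_n.$$

The finitely many remaining terms may be chosen arbitrarily. ∎

**2. Quantitative estimates and the 1-dimensional case.** We first recover the quantitative form of the principle.

COROLLARY 2.1. *Let $\mathcal F$ be a homotopy-stable family with boundary $B$, and suppose that $c=\inf_{A\in\mathcal F}\max\varphi(A)$ is finite. Let $F$ be dual to $\mathcal F$, let $A\in\mathcal F$, and assume that*

$$0<\delta<\tfrac14\operatorname{dist}^2(F,B),\qquad\inf\varphi(F)\ge c-\delta,\qquad\max\varphi(A)\le c+\delta.$$

*Then there is $x\in X$ such that*

(i) $c-\delta\le\varphi(x)\le c+\delta$;

(ii) $|d\varphi|(x)\le\sqrt\delta$;

(iii) $\operatorname{dist}(x,F)+\operatorname{dist}(x,A)\le2\sqrt\delta$.

PROOF. Apply Theorem 1.8 with $a=c-\delta$, $b=c+\delta$ and $\sigma=\sqrt\delta$. ∎

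REMARK 2.2. This contains [10, Theorem 1.10]. There the hypothesis is $\delta<\frac1{32}\operatorname{dist}^2(F,B)$, and the conclusions are $c-\delta\le\varphi(x)\le c+9\delta$, $|d\varphi|(x)\le18\sqrt\delta$, $\operatorname{dist}(x,F)\le5\sqrt\delta$ and $\operatorname{dist}(x,A)\le3\sqrt\delta$.

For families of paths we obtain the principle of Ghoussoub and Preiss [12] in its metric form [10, Theorem 2.2].

COROLLARY 2.3. *Suppose that the set $\Gamma$ of continuous paths $\gamma:[0,1]\to X$ from $u$ to $v$ is nonempty, and put $c=\inf_{\gamma\in\Gamma}\max_t\varphi(\gamma(t))$. Let $F\subseteq X\setminus\{u,v\}$ be closed in $X$, meet every path in $\Gamma$, and satisfy $\inf\varphi(F)\ge c$. Then there is a sequence $(x_n)_n$ with*

$$\varphi(x_n)\to c,\qquad|d\varphi|(x_n)\to0,\qquad\operatorname{dist}(x_n,F)\to0.$$

*If every such sequence has a convergent subsequence, then $F$ contains a point $x$ with $\varphi(x)=c$ and $|d\varphi|(x)=0$.*

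PROOF. The images of the paths in $\Gamma$ form a homotopy-stable family with boundary $\{u,v\}$, and $F$ is dual to it. The number $c$ is finite since $\Gamma\ne\emptyset$ and $c\ge\varphi(u)$. Duality gives $\inf\varphi(F)=c$, and $\operatorname{dist}(F,\{u,v\})>0$ because $F$ is closed. Apply Theorem 1.5 and Corollary 1.6 with $\mathcal F^*=\{F\}$, $F_n=F$, and any sequence $(A_n)_n$ in the family with $\max\varphi(A_n)\to c$. ∎
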